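\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\cconvh}{\overline{convh}}
\newcommand{\cdb}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}

\title{A short proof that the closed convex hull of the associative copulas is a $Z$-set
among the bivariate Schur concave copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Trutschnig and \'Ubeda-Flores recently proved that, in the uniform metric, the closed convex
hull of the bivariate associative copulas is a $Z$-set in the family of Schur concave copulas,
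and that the associative copulas form a $Z$-set in this hull. Their proofs use the ordinal sum
representation, approximation by strict Archimedean copulas, and the Markov kernels of
Archimedean copulas. We prove both results without these tools. Applying the associative law
once moves each step of a staircase of rectangles to the right edge of the unit square without
changing its mass, and the moved rectangles do not overlap. For suitably placed staircases this
bounds the total mass by the width of a single step, and each of the two $Z$-set theorems
follows from this bound in a few lines.
\end{abstract}

\section{Introduction}

Every bivariate associative copula is Schur concave (see \cite{Alsina84,DuSe03}), and Schur
concavity survives mixtures and uniform limits. The family $\cdb^{sc}$ of Schur concave copulas
therefore contains the closed convex hull $\cconvh(\cdb^{assoc})$ of the family $\cdb^{assoc}$
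of associative copulas. Durante asked whether the two coincide \cite[Problem~2.5]{MeSa}.
\v{S}eliga \cite{Sel} showed that they do not, by exhibiting Schur concave shuffles of the
minimum copula outside the hull. Trutschnig and \'Ubeda-Flores \cite{TU} then proved much more:
$\cconvh(\cdb^{assoc})$ is a $Z$-set in $\cdb^{sc}$, so that it sits in $\cdb^{sc}$ like a face
in the Hilbert cube, and $\cdb^{assoc}$ is a $Z$-set in every closed convex family of copulas
containing it.

The work in \cite{TU} lies in two statements on the mass distribution of an associative copula.
The first one bounds the mass of a staircase below the diagonal \cite[Lemma~3.3]{TU}. It is
obtained by writing the copula as an ordinal sum \cite{Ling}, approximating the relevant summand
by strict Archimedean copulas \cite{KMP}, and estimating integrals of their Markov kernels
\cite{FST}. The second one computes the mass of the diagonal \cite[Lemma~5.2]{TU} by locating
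the atoms of Archimedean kernels.

In this note we replace both statements by one inequality (Lemma~\ref{lem:key}), which we read
off directly from the associative law. The resulting proofs of the two $Z$-set theorems need
only the basic properties of copulas and the intermediate value theorem; they involve no
representation theorem, generator, derivative or integral. The idea of testing against
staircases, the copula $C^*$ and the two perturbations of the identity used below are due to
\cite{TU}. Our contribution is the direct proof of the staircase bound, under a weaker
hypothesis which makes it applicable on the diagonal as well.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} contains the key lemma and the
proof of the main theorem. In Section~\ref{sec:chains} we recover the results of \cite{TU} on
the mass of staircases and chains and compare the two arguments. The second $Z$-set theorem is
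proved in Section~\ref{sec:topo2}, and Section~\ref{sec:concl} sums up.

\section{Notation and Preliminaries}\label{sec:not}

We write $\cdb$ for the family of bivariate copulas, equipped with the uniform metric
$d_\infty$, in which it is compact. As usual, $M(x,y)=\min\{x,y\}$ and $\Pi(x,y)=xy$. Each
$C\in\cdb$ is non-decreasing and $1$-Lipschitz in each variable and satisfies
$C(x,0)=C(0,x)=0$ and $C(x,1)=C(1,x)=x$. Its doubly stochastic measure $\mu_C$ depends affinely
on $C$, vanishes on horizontal and vertical lines, and fulfills
\begin{equation}\label{eq:rect}
\mu_C([x,x']\times[y,y'])=C(x',y')-C(x',y)-C(x,y')+C(x,y).
\end{equation}
All of this can be found in \cite{DuSe}.

For $0\le s_0\le\dots\le s_m\le1$ and $0\le t_0\le\dots\le t_m\le1$, where $m\ge1$, we set
\[
R(\bs,\bt):=\bigcup_{i=1}^m[s_{i-1},s_i]\times[t_{i-1},t_i],\qquad
\Vert\bs\Vert:=\max_{1\le i\le m}(s_i-s_{i-1}),
\]
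and call $R(\bs,\bt)$ a \emph{staircase}. Unlike \cite{TU}, we do not require $t_m\le s_0$.
The mass of a staircase is a sum of $m$ expressions of the form \eqref{eq:rect}, so
$C\mapsto\mu_C(R(\bs,\bt))$ is affine and continuous on $\cdb$.

A copula $C$ is \emph{Schur concave} if $C(x,y)\le C(ax+(1-a)y,(1-a)x+ay)$ for all
$x,y,a\in[0,1]$. Equivalently, $C$ is symmetric and
\begin{equation}\label{eq:sc}
C(x-h,y+h)\le C(x,y)\qquad\text{whenever } 0\le x-h\le x\le y\le y+h\le1.
\end{equation}
Clearly $\cdb^{sc}$ is closed and convex.

A copula $A$ is \emph{associative} if the operation $x*y:=A(x,y)$ is associative. The copulas
$M$ and $\Pi$ are examples. By the Lipschitz property associativity passes to uniform limits,
so $\cdb^{assoc}$ is closed. Since $p\mapsto p*y$ runs continuously from $0$ to $y$, we can
divide:
\begin{equation}\label{eq:div}
\text{for } 0\le x\le y\le1 \text{ there is some } p\in[0,1] \text{ with } p*y=x.
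\end{equation}

The next fact is known \cite{Alsina84,DuSe03} and is quoted without proof in \cite{TU}. We
prove it only to show that no structure theory is hidden in it. Deriving commutativity from
roots is a classical idea in the theory of semigroups on an interval (compare \cite{Fa,MoSh}).

\begin{lem}\label{lem:incl}
Every associative copula is Schur concave. Hence $\cconvh(\cdb^{assoc})\subseteq\cdb^{sc}$.
\end{lem}
\begin{proof}
In this proof powers refer to $*$, with $p^0=1$. Let $x\le y$ and $n\ge1$. By the intermediate
value theorem $x=p^n$ for some $p$, and then $p^{k+1}\le y\le p^k$ for some $0\le k<n$. Both
$x*y$ and $y*x$ lie in $[p^{n+k+1},p^{n+k}]$. The gaps $p^j-p^{j+1}\ge0$ have sum at most $1$
and, by the Lipschitz property, are non-increasing in $j$. Hence $|x*y-y*x|\le\frac1n$ for
every $n$, and $*$ is commutative.

For $x,y,h$ as in \eqref{eq:sc} choose $q$ with $q*(y+h)=y$. The Lipschitz property gives
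$y-q*x\le y+h-x$, that is, $x-h\le q*x=x*q$. Therefore $(x-h)*(y+h)\le x*q*(y+h)=x*y$.
\end{proof}

\section{Main results}\label{sec:main}

We use the following copula from \cite[Example~3.1]{TU}; the verification is that of
\cite[Lemma~4.3]{TU}.

\begin{exa}\label{ex:C}
Let $U$ be uniformly distributed on $[0,1)$ and set $T(u):=u+\frac12 \pmod 1$. Since $T$ is a
measure-preserving involution, the distribution function $B$ of $(U,T(U))$ is a symmetric
copula. On passing from $(x,y)$ to $(x-h,y+h)$ as in \eqref{eq:sc}, the value of $M$ drops by
exactly $h$, while that of $B$ grows by at most $h$. Hence
\[
C^*:=\tfrac12(B+M)\in\cdb^{sc}.
\]
For $m\ge1$ let $Q_m$ be the staircase with $s_i=\frac12+\frac{i}{2m}$ and $t_i=\frac{i}{2m}$.
It contains $(U,T(U))$ whenever $U\ge\frac12$, so $\mu_{C^*}(Q_m)\ge\frac14$ for every $m$.
\end{exa}

Associative copulas, in contrast, give little mass to such staircases when the steps are narrow.

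\begin{lem}\label{lem:key}
If $A\in\cdb^{assoc}$ and the staircase $R(\bs,\bt)$ satisfies $A(s_m,t_m)\le s_0$, then
\[
\mu_A\big(R(\bs,\bt)\big)\le\Vert\bs\Vert .
\]
\end{lem}
\begin{proof}
For $i=1,\dots,m$ use \eqref{eq:div} to write $s_{i-1}=p_i*s_i$, and set
$J_i:=[s_i*t_{i-1},\,s_i*t_i]$. By \eqref{eq:rect} and associativity,
\begin{equation}\label{eq:move}
\begin{aligned}
\mu_A\big([s_{i-1},s_i]\times[t_{i-1},t_i]\big)
&=s_i*t_i-s_i*t_{i-1}-p_i*(s_i*t_i)+p_i*(s_i*t_{i-1})\\
&=\mu_A\big([p_i,1]\times J_i\big).
\end{aligned}
\end{equation}
Let $p_k$ be the smallest of $p_1,\dots,p_m$. The intervals $J_i$ have disjoint interiors
because $s_i*t_i\le s_{i+1}*t_i$, and they lie in $[0,s_k]$ because $s_m*t_m\le s_0\le s_k$.
Summing \eqref{eq:move} over $i$ therefore gives
\[
\mu_A\big(R(\bs,\bt)\big)\le\mu_A\big([p_k,1]\times[0,s_k]\big)
=s_k-p_k*s_k=s_k-s_{k-1}\le\Vert\bs\Vert.\qedhere
\]
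\end{proof}

\begin{defi}
A closed subset $Z$ of a compact metric space $(X,d)$ is a \emph{$Z$-set} in $X$ if for every
$\varepsilon\in(0,1]$ there is a continuous map $f:X\to X\setminus Z$ with
$d(f(x),x)\le\varepsilon$ for all $x\in X$.
\end{defi}

We can now prove the main theorem (\cite[Theorem~3.4 and Lemma~3.8]{TU}).

\begin{thm}\label{thm:main}
$\cconvh(\cdb^{assoc})$ is a $Z$-set in $(\cdb^{sc},d_\infty)$, and it does not contain $C^*$.
\end{thm}
\begin{proof}
Since $A(1,\frac12)=\frac12$, Lemma~\ref{lem:key} gives $\mu_A(Q_m)\le\frac1{2m}$ for every
associative $A$ and every $m$. The mass of $Q_m$ is an affine and continuous function of the
copula, so this bound holds throughout $\cconvh(\cdb^{assoc})$. For $\varepsilon\in(0,1]$,
\[
f(C):=(1-\varepsilon)C+\varepsilon C^*
\]
defines a continuous map of $\cdb^{sc}$ into itself with $d_\infty(f(C),C)\le\varepsilon$. For
$m>2/\varepsilon$ and every $C\in\cdb^{sc}$ we have
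\[
\mu_{f(C)}(Q_m)\ge\varepsilon\,\mu_{C^*}(Q_m)\ge\tfrac{\varepsilon}{4}>\tfrac1{2m},
\]
so $f(C)\notin\cconvh(\cdb^{assoc})$. The case $\varepsilon=1$ is the assertion about $C^*$.
\end{proof}

As in \cite{DFST,TU}, Theorem~\ref{thm:main} can be rephrased in terms of the Hilbert cube
$\mathcal H=[-1,1]^{\mathbb N}$. This step, and no other, uses the following two classical
results, for which we also refer to \cite{vM}.
\begin{itemize}
\item \emph{Keller's theorem} \cite{Ke}. A compact convex subset of a Banach space is
homeomorphic to $\mathcal H$ if its linear span is infinite-dimensional.
\item \emph{Anderson's theorem} \cite{An}. If the metric spaces $X$ and $Y$ are homeomorphic to
$\mathcal H$, then every homeomorphism from a $Z$-set in $X$ onto a $Z$-set in $Y$ extends to a
homeomorphism from $X$ onto $Y$.
\end{itemize}

\begin{thm}[{\cite[Theorem~3.9]{TU}}]\label{thm:cube}
Some homeomorphism from $[0,1]\times\mathcal H$ onto $\cdb^{sc}$ maps the face
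$\{0\}\times\mathcal H$ onto $\cconvh(\cdb^{assoc})$.
\end{thm}
\begin{proof}
The Gumbel copulas $\exp\big(-((-\ln x)^\theta+(-\ln y)^\theta)^{1/\theta}\big)$, $\theta\ge1$,
are associative. They are linearly independent, since their diagonals are the distinct power
functions $x^{2^{1/\theta}}$ (the same test is used in \cite[Lemma~3.8]{DFST}). By Keller's
theorem both $\cconvh(\cdb^{assoc})$ and $\cdb^{sc}$ are homeomorphic to $\mathcal H$. In
particular, there is a homeomorphism from $\{0\}\times\mathcal H$ onto $\cconvh(\cdb^{assoc})$.
Its domain is a $Z$-set in $[0,1]\times\mathcal H$, as the maps
$(r,\mathbf x)\mapsto(\max\{r,\varepsilon\},\mathbf x)$ show, and its range is a $Z$-set in
$\cdb^{sc}$ by Theorem~\ref{thm:main}. Anderson's theorem provides the required extension.
\end{proof}

\section{Staircases and chains}\label{sec:chains}

Lemma~\ref{lem:key} also gives the necessary conditions for membership in the hull found in
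\cite[Proposition~4.1 and Theorem~4.2]{TU}, with the same constant. They are not needed for the
$Z$-set theorems. A \emph{chain} is a subset of $[0,1]^2$ which is totally ordered by the
coordinatewise order.

\begin{cor}\label{cor:chains}
Let $C\in\cconvh(\cdb^{assoc})$. Then $\mu_C(R(\bs,\bt))\le\Vert\bs\Vert$ for every staircase
with $t_m\le s_0$, and $\mu_C(L)=0$ for every Borel chain $L$ disjoint from the main diagonal.
\end{cor}
\begin{proof}
If $t_m\le s_0$, then every associative $A$ has $A(s_m,t_m)\le t_m\le s_0$. So
Lemma~\ref{lem:key} applies, and the bound passes to the closed convex hull as before.

For chains we use the covering argument of \cite{TU}. By symmetry of $C$ and countable
additivity we may assume that $L\subseteq[q,1]\times[0,q]$ for some rational $q\in(0,1)$. Set
$s_i:=q+\frac im(1-q)$, $t_0:=0$ and $t_i:=\sup\{y:(x,y)\in L,\ x\le s_i\}$ for $1\le i\le m$,
where $\sup\emptyset:=0$. Then $t_m\le s_0$, and $L\subseteq R(\bs,\bt)$ because $L$ is a chain.
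Hence $\mu_C(L)\le\frac1m$ for every $m$.
\end{proof}

\begin{rem}
In \cite{TU} the mass of a step is estimated through the right derivative of an Archimedean
generator, and the estimates are added in a telescoping sum. The reductions to one ordinal
summand and to strict generators serve to set up that computation. Here the estimate is
replaced by the identity \eqref{eq:move}, which holds for all associative copulas at once, and
the telescoping sum corresponds to the fact that the intervals $J_i$ do not overlap. Writing one
endpoint of a side of a rectangle as a $*$-multiple of the other is itself an old device: it
occurs in the usual proof that a $1$-Lipschitz t-norm is a copula (see \cite{Mo} and
\cite[Section~6.3]{SS}).
\end{rem}

\section{Further topological results}\label{sec:topo2}

The hypothesis of Lemma~\ref{lem:key} allows a staircase to run along the diagonal over an
interval $[a,b]$, provided that $A(b,b)\le a$. The second $Z$-set theorem
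(\cite[Theorem~5.3]{TU}) therefore needs no separate study of the diagonal.

\begin{thm}\label{thm:assoc}
$\cdb^{assoc}$ is a $Z$-set in every closed convex family $\mathcal F$ with
$\cdb^{assoc}\subseteq\mathcal F\subseteq\cdb$. This applies to $\cconvh(\cdb^{assoc})$, to
$\cdb^{sc}$ and to $\cdb$.
\end{thm}
\begin{proof}
For $\varepsilon\in(0,1]$,
\[
g(C):=(1-\varepsilon)C+\tfrac\varepsilon2(\Pi+M)
\]
defines a continuous map of $\mathcal F$ into itself with $d_\infty(g(C),C)\le\varepsilon$.
Choose $m>2/\varepsilon$ and let $\bs=\bt$ divide $[\frac12-\frac\varepsilon8,\frac12]$ into $m$
equal parts. For every $C\in\mathcal F$ the copula $D:=g(C)$ satisfies
\[
D(s_m,t_m)\le\tfrac{1-\varepsilon}{2}+\tfrac{3\varepsilon}{8}=s_0
\qquad\text{and}\qquad
\mu_D\big(R(\bs,\bt)\big)\ge\tfrac\varepsilon2\,\mu_M\big(R(\bs,\bt)\big)
=\tfrac{\varepsilon m}{2}\,\Vert\bs\Vert>\Vert\bs\Vert .
\]
By Lemma~\ref{lem:key}, $D$ is not associative.
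\end{proof}

\section{Conclusions}\label{sec:concl}

Both $Z$-set theorems of \cite{TU} come from the identity \eqref{eq:move}, which expresses the
associative law in terms of masses of rectangles. The resulting bound (Lemma~\ref{lem:key}),
applied below the diagonal, shows that $\cconvh(\cdb^{assoc})$ is a $Z$-set in $\cdb^{sc}$
(Theorem~\ref{thm:main}). Applied along the diagonal, it shows that $\cdb^{assoc}$ is a $Z$-set
in $\cconvh(\cdb^{assoc})$ (Theorem~\ref{thm:assoc}). Neither conclusion depends on the
structure theory of associative copulas. The method does not describe the hull, however: by
\cite[Proposition~4.6]{TU}, some Schur concave copulas outside $\cconvh(\cdb^{assoc})$ satisfy
both conditions of Corollary~\ref{cor:chains}.

\end{document}
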